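\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tz}{\tilde z}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the ergodic iteration-complexity of inertial hybrid proximal extragradient methods with arbitrary extrapolation parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the ergodic iteration-complexity of the inertial relaxed hybrid proximal extragradient (HPE) method of Alves and Marcavillaca, whose $\mathcal O(1/k)$ bound requires a constant extrapolation parameter. Using averaging weights corrected for the inertia, we prove this rate for arbitrarily varying extrapolation parameters, up to and including the boundary of the admissible parameter region. For every extrapolation sequence in this region, our residual and gap bounds are asymptotically exact among all averages, constants included. Outside the region, no output rule is guaranteed to work. The correction is necessary: inside the region, the standard averages keep the $\mathcal O(1/k)$ bound if and only if the extrapolation sequence is the sum of a sequence of bounded variation and a square-summable one. The results apply to inertial forward-backward and Tseng-type methods.
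\end{abstract}

\section*{Introduction}

Alves and Marcavillaca \cite{AM} combined the inertial proximal point method of Alvarez and Attouch \cite{AA} with the relative-error hybrid proximal extragradient (HPE) method of Solodov and Svaiter \cite{SS}. They proved weak convergence, a pointwise $\mathcal O(1/\sqrt k)$ rate and an ergodic $\mathcal O(1/k)$ rate. The ergodic theorem is the subject of this paper. It requires a constant extrapolation parameter, so it excludes restarts, alternated inertia and adaptive rules. Its constants also blow up as the inertia approaches its admissible limit.

We remove both restrictions without changing the iteration. The first one is not a defect of the proof in \cite{AM}. When the inertia varies, the standard averages may lose the $\mathcal O(1/k)$ rate, and with vanishing stepsizes they may stay away from the solution set. The remedy is to weight each step by the total displacement it causes, including the part that inertia carries into later iterations. We then prove matching lower bounds for the weights, the constants and the parameter region.

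Section \ref{sec:pre} reviews earlier work and lists our contributions. Section \ref{sec:alg} contains the upper bounds, the main one being Theorem \ref{th:main}. Section \ref{sec:weights} characterizes the weights that give the $\mathcal O(1/k)$ rate, and Section \ref{sec:opt} contains the remaining lower bounds. Splitting methods are treated in Section \ref{sec:split}, and Section \ref{sec:cr} concludes. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries, related results and notation}\label{sec:pre}

\subsection{Problem statement}

Throughout, $T$ is a maximal monotone operator with graph $G(T)$ on a real Hilbert space $\HH$, and the problem is
\begin{equation}\label{eq:mip}
 0\in T(z).
\end{equation}
For $\varepsilon\ge0$, we write $v\in T^\varepsilon(z)$ if $\inner{z-z'}{v-v'}\ge-\varepsilon$ for all $(z',v')\in G(T)$. As in \cite{AM,MS}, an approximate solution is a triple $(z,v,\varepsilon)$ with $v\in T^\varepsilon(z)$ and with $\norm v$ and $\varepsilon$ small. When solutions exist, $d_0$ is the distance from the initial point to $T^{-1}(0)$.

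\subsection{The ergodic theorem of Alves and Marcavillaca}

The method of \cite{AM} (Algorithm 1 below) has extrapolation parameters $\alpha_k\le\alpha<1$, a relative-error tolerance $\sigma$, a relaxation parameter $\tau$ and stepsizes $\lambda_k$. Set
\begin{equation}\label{eq:q}
 \eta:=\frac{2}{(1+\sigma)\tau}-1,\qquad q(\alpha):=\eta(1-\alpha)^2-\alpha(1+\alpha).
\end{equation}
The hypotheses of \cite[Theorem 2.8]{AM} imply $\alpha_k\equiv\alpha$, $\tau\le1$, $q(\alpha)>0$ and $\lambda_k\ge\ul>0$. Its conclusion is that the \emph{standard averages} of the first $k$ steps, those with weights $\lambda_j$, satisfy
\begin{equation}\label{eq:AM}
 \norm{v}\le\frac{2(1+\alpha)\sqrt M\,d_0}{\tau\ul k},\qquad
 \varepsilon\le\frac{2\sqrt2\,Md_0^2}{\tau\ul k}
 \Bigg(1+\frac{\sigma}{\sqrt{(1-\sigma^2)\tau}}+\sqrt{4+\frac{(1-\tau)^2}{\eta\tau^2}}\Bigg),
\end{equation}
where $M:=1+2\alpha(1+\alpha)/[(1-\alpha)^2q(\alpha)]$. Conditions of the type $q(\alpha)>0$ also appear in the convergence analysis of the iterates of related methods \cite{AC,BSV,MFP}.

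\subsection{Other ergodic results}

Without inertia, weak ergodic convergence of the proximal point method goes back to Lions \cite{Lions}, and the ergodic complexity of the HPE method is due to Monteiro and Svaiter \cite{MS}. Gu and Yang \cite{GY} found the exact worst-case gap of the uniform average for the exact relaxed proximal point method with constant stepsize. Increasing weights are studied in \cite{GKG}.

With inertia, Chambolle and Pock \cite{CP} proved an $\mathcal O(1/k)$ gap bound for a primal-dual method with nondecreasing $\alpha_k\le\alpha<1/3$. Ergodic rates for an inexact inertial ADMM are given in \cite{AG}, and weak ergodic convergence for an inertial penalty scheme in \cite{QPS}. We know of no earlier $\mathcal O(1/k)$ bound for Algorithm 1 with arbitrary extrapolation parameters. Anchored methods reach the order $1/k$ without averaging, but they are different iterations, and they use exact resolvents \cite{Kim} or a different error criterion \cite{JY}.

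\subsection{The main contributions}

\begin{itemize}
\item[(i)] For inertia-corrected weights of total mass $\Theta_k$, we prove
\[
 \norm{v}\le\frac{2d_0}{\Theta_k},\qquad \varepsilon\le\frac{2d_0^2}{\sqrt{1-\sigma^2}\,\Theta_k}
\]
and a corresponding gap bound (Theorem \ref{th:main}). This covers all sequences $\alpha_k\in[0,\alpha]$ with $q(\alpha)\ge0$, in which case $\Theta_k\ge\tau\sum_{j\le k}\lambda_j$. With variable relaxation it also covers $\alpha_k\to1$.
\item[(ii)] When $q(\alpha)>0$, we find the worst-case residual of the standard averages, up to constant factors, for \emph{each} extrapolation sequence. This gives a necessary and sufficient condition for a bound of the form \eqref{eq:AM} (Theorem \ref{th:weights} and Corollary \ref{cor:standard}).
\item[(iii)] For each extrapolation sequence in $[0,\alpha]$, no choice of weights improves the constant in our residual or gap bound (Theorem \ref{th:exact}). If $q(\alpha)<0$, no output rule works for all operators (Theorem \ref{th:range}).
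\end{itemize}

\subsection{General notation and averages}

Let $v_j\in T^{\varepsilon_j}(\tz_j)$ for $j=1,\dots,k$. For $p\in\R^k_+$ with $\sum_jp_j=1$, define
\[
 \tz[p]:=\sum_{j=1}^kp_j\tz_j,\qquad v[p]:=\sum_{j=1}^kp_jv_j,\qquad
 \varepsilon[p]:=\sum_{j=1}^kp_j\big(\varepsilon_j+\inner{\tz_j-\tz[p]}{v_j}\big).
\]
For any other nonzero $p\in\R^k_+$, these symbols refer to $p/\sum_jp_j$. The transportation formula \cite[Theorem 2.3]{BSS} states that
\begin{equation}\label{eq:transp}
 \varepsilon[p]\ge0,\qquad v[p]\in T^{\varepsilon[p]}(\tz[p]).
\end{equation}
We write $\lambda:=(\lambda_1,\dots,\lambda_k)$ and $\Lambda_k:=\sum_{j\le k}\lambda_j$, so the standard averages are $\tz[\lambda]$, $v[\lambda]$ and $\varepsilon[\lambda]$. For a finite sequence $x$ of numbers or vectors, $\norm x_2$ and $\norm x_\infty$ are the usual sequence norms, and $\Delta x$ is the sequence of consecutive differences $\Delta x_j:=x_j-x_{j-1}$.

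\section{Inertia-corrected averages for the inertial relaxed HPE method}\label{sec:alg}

The following is \cite[Algorithm 1]{AM}, except that the relaxation parameter may vary and no upper bounds are imposed in advance on $\alpha_k$ and $\tau_k$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
{\bf Algorithm 1. Inertial relaxed HPE method for \eqref{eq:mip}}

\smallskip
{\bf Input:} $z_0=z_{-1}\in\HH$ and $\sigma\in[0,1[$. For $k=1,2,\dots$:
\begin{itemize}
\item[\bf 1:] Choose $\alpha_{k-1}\ge0$ and set $w_{k-1}:=z_{k-1}+\alpha_{k-1}(z_{k-1}-z_{k-2})$.
\item[\bf 2:] Obtain $\lambda_k>0$ and $(\tz_k,v_k,\varepsilon_k)\in\HH\times\HH\times\R_+$ with
\begin{equation}\label{eq:hpe}
 v_k\in T^{\varepsilon_k}(\tz_k),\qquad
 \norm{\lambda_kv_k+\tz_k-w_{k-1}}^2+2\lambda_k\varepsilon_k\le\sigma^2\norm{\tz_k-w_{k-1}}^2.
\end{equation}
\item[\bf 3:] Choose $\tau_k>0$ and set $z_k:=w_{k-1}-\tau_k\lambda_kv_k$.
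\end{itemize}
\end{minipage}}
\medskip

We start with estimates for a single step, in the spirit of \cite{MS,SS}. Put
\[
 \ell_j(z):=\varepsilon_j+\inner{\tz_j-z}{v_j},\qquad
 D_j:=\norm{\tz_j-w_{j-1}}^2-\frac{\norm{\lambda_jv_j}^2}{(1+\sigma)^2}.
\]
The inclusion in \eqref{eq:hpe} says that
\begin{equation}\label{eq:ell}
 \ell_j(z)\ge\inner{\tz_j-z}{u}\qquad\forall(z,u)\in G(T).
\end{equation}
In particular, $\ell_j\ge0$ on $T^{-1}(0)$.

\begin{proposition}\label{pr:step}
For all $j\ge1$, $z\in\HH$ and $z^*\in T^{-1}(0)$:
\begin{itemize}
\item[\rm(a)] $2\lambda_j\ell_j(z)+(1-\sigma^2)D_j\le2\inner{w_{j-1}-z}{\lambda_jv_j}-\frac{2}{1+\sigma}\norm{\lambda_jv_j}^2$;
\item[\rm(b)] $D_j\ge0$ and $\big\|\tz_j-w_{j-1}+\frac{\lambda_jv_j}{1+\sigma}\big\|^2+\frac{2\lambda_j\varepsilon_j}{1+\sigma}\le\sigma D_j$;
\item[\rm(c)] $\norm{\tz_j-z^*}\le\norm{w_{j-1}-z^*}/\sqrt{1-\sigma^2}$.
\end{itemize}
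Items {\rm(a)} and {\rm(b)} do not require $T$ to have a zero.
\end{proposition}
\begin{proof}
Let $r:=w_{j-1}-\tz_j$ and $g:=\lambda_jv_j$. Since $\norm{g-r}\le\sigma\norm r$, we have $D_j\ge0$. The inequality in \eqref{eq:hpe} reads
\begin{equation}\label{eq:expand}
 2\inner rg-2\lambda_j\varepsilon_j\ge\norm g^2+(1-\sigma^2)\norm r^2=\frac{2}{1+\sigma}\norm g^2+(1-\sigma^2)D_j.
\end{equation}
Its left-hand side is $2\inner{w_{j-1}-z}{g}-2\lambda_j\ell_j(z)$, which gives (a). By \eqref{eq:expand}, the left-hand side of the second inequality in (b) is at most
\[
 \norm r^2+\frac{\norm g^2}{(1+\sigma)^2}-\frac{\norm g^2+(1-\sigma^2)\norm r^2}{1+\sigma}=\sigma D_j.
\]
Finally, \eqref{eq:expand} and $\ell_j(z^*)\ge0$ give $\norm{w_{j-1}-g-z^*}^2+(1-\sigma^2)\norm r^2\le\norm{w_{j-1}-z^*}^2$. Since $\norm{\tz_j-z^*}\le\norm{w_{j-1}-g-z^*}+\sigma\norm r$, the Cauchy--Schwarz inequality yields (c).
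\end{proof}

Fix $k\ge1$ and a number $t_k\ge1$. Define, backwards in $j$,
\begin{equation}\label{eq:t}
 t_j:=1+\alpha_jt_{j+1}\qquad(1\le j<k),
\end{equation}
and set
\[
 \theta_j:=t_j\tau_j\lambda_j,\qquad\Theta_j:=\sum_{i=1}^j\theta_i,\qquad
 y_j:=z_{j-1}+t_j(z_j-z_{j-1})\qquad(1\le j\le k),
\]
with $\Theta_0:=0$ and $y_0:=z_0$. The dependence of these quantities on $k$ is not displayed. The sequences $t_j$ and $y_j$ are familiar from accelerated gradient methods \cite{BT}, and Attouch and Cabot \cite{AC} used \eqref{eq:t} for inertial proximal methods. Here we use $t_j$ as an averaging weight. The \emph{inertia-corrected averages} are
\begin{equation}\label{eq:avg}
 (\tz_k^a,v_k^a,\varepsilon_k^a):=(\tz[\theta],v[\theta],\varepsilon[\theta]),\qquad\theta:=(\theta_1,\dots,\theta_k).
\end{equation}

\begin{lemma}\label{lm:y}
For $1\le j\le k$,
\[
 w_{j-1}=z_{j-1}+\frac{y_{j-1}-z_{j-1}}{t_j},\qquad y_j=y_{j-1}-\theta_jv_j,\qquad z_j=z_{j-1}+\frac{y_j-z_{j-1}}{t_j}.
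\]
\end{lemma}
\begin{proof}
For $j\ge2$, \eqref{eq:t} gives $y_{j-1}-z_{j-1}=(t_{j-1}-1)(z_{j-1}-z_{j-2})=t_j(w_{j-1}-z_{j-1})$. For $j=1$, the first and last expressions both vanish. Hence $y_j-y_{j-1}=t_j(z_j-w_{j-1})=-\theta_jv_j$. The third identity is the definition of $y_j$.
\end{proof}

The next inequality is the key to our analysis. Its Lyapunov function has no coefficients that depend on $j$, which is why the parameters need not be monotone.

\begin{proposition}\label{pr:lyap}
Let
\[
 E_j(z):=\norm{y_j-z}^2+\norm{y_j-z_j}^2,\qquad \rho_j:=\frac{2}{(1+\sigma)\tau_j}-(2t_j^2-3t_j+2).
\]
Then, for all $z\in\HH$ and $1\le j\le k$,
\begin{equation}\label{eq:lyap}
 E_j(z)+2\theta_j\ell_j(z)+(1-\sigma^2)t_j\tau_jD_j+\frac{\rho_j}{t_j}\norm{y_j-y_{j-1}}^2\le E_{j-1}(z).
\end{equation}
\end{proposition}
\begin{proof}
Write $t:=t_j$, $a:=w_{j-1}-z_{j-1}$ and $g:=\tau_j\lambda_jv_j$. By Lemma \ref{lm:y},
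\[
 y_{j-1}-z_{j-1}=ta,\quad y_{j-1}=w_{j-1}+(t-1)a,\quad y_j=y_{j-1}-tg,\quad y_j-z_j=(t-1)(a-g).
\]
Therefore
\begin{align*}
 E_{j-1}(z)-E_j(z)
 &=2t\inner{w_{j-1}-z+(t-1)a}{g}-t^2\norm g^2+t^2\norm a^2-(t-1)^2\norm{a-g}^2\\
 &=2t\inner{w_{j-1}-z}{g}-t(2t^2-3t+2)\norm g^2+(2t-1)\norm{a+(t-1)g}^2.
\end{align*}
The last term is nonnegative. Proposition \ref{pr:step}(a), multiplied by $t\tau_j$, gives
\[
 2t\inner{w_{j-1}-z}{g}\ge2\theta_j\ell_j(z)+(1-\sigma^2)t\tau_jD_j+\frac{2t}{(1+\sigma)\tau_j}\norm g^2.
\]
Combining the two displays and using $t\norm g^2=\norm{y_j-y_{j-1}}^2/t$, we obtain \eqref{eq:lyap}.
\end{proof}

\begin{theorem}[ergodic convergence rate of Algorithm 1]\label{th:main}
Suppose that
\begin{equation}\label{eq:cond}
 (1+\sigma)\,\tau_j\,(2t_j^2-3t_j+2)\le2\qquad(1\le j\le k).
\end{equation}
Then $v_k^a\in T^{\varepsilon_k^a}(\tz_k^a)$ and
\begin{equation}\label{eq:gap}
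 \inner{\tz_k^a-z}{u}\le\frac{\norm{z_0-z}^2}{2\Theta_k}\qquad\forall(z,u)\in G(T).
\end{equation}
If $T^{-1}(0)\ne\emptyset$, then also
\begin{equation}\label{eq:main}
 \norm{v_k^a}\le\frac{2d_0}{\Theta_k},\qquad\varepsilon_k^a\le\frac{2d_0^2}{\sqrt{1-\sigma^2}\,\Theta_k}.
\end{equation}
\end{theorem}
\begin{proof}
The inclusion is \eqref{eq:transp}. Condition \eqref{eq:cond} says that $\rho_j\ge0$, so summing \eqref{eq:lyap} gives
\begin{equation}\label{eq:sum}
 2\sum_{j=1}^k\theta_j\ell_j(z)\le\norm{z_0-z}^2-\norm{y_k-z}^2\qquad\forall z\in\HH.
\end{equation}
Together with \eqref{eq:ell}, this proves \eqref{eq:gap}.

Let $z^*$ be the solution nearest to $z_0$. By \eqref{eq:lyap}, $\norm{y_j-z^*}^2\le E_j(z^*)\le d_0^2$. By Lemma \ref{lm:y} and induction, $z_j$ and $w_{j-1}$ are convex combinations of $y_0,\dots,y_j$. Hence
\begin{equation}\label{eq:ball}
 \norm{y_j-z^*}\le d_0,\qquad\norm{w_{j-1}-z^*}\le d_0\qquad(1\le j\le k).
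\end{equation}
Since $\Theta_kv_k^a=z_0-y_k$, the first bound in \eqref{eq:main} follows.

Let $R:=d_0/\sqrt{1-\sigma^2}$ and $s:=\norm{y_k-z^*}\le d_0$. Proposition \ref{pr:step}(c) gives $\norm{\tz_k^a-z^*}\le R$. Taking $z=\tz_k^a$ in \eqref{eq:sum}, we get
\[
 \Theta_k\varepsilon_k^a\le\frac{d_0^2-s^2}{2}+\inner{\tz_k^a-z^*}{y_k-z_0}\le\frac{d_0^2-s^2}{2}+R(d_0+s).
\]
Since $R\ge d_0$, the right-hand side is nondecreasing in $s\in[0,d_0]$. It is therefore at most $2Rd_0$.
\end{proof}

We now specialize to constant relaxation.

\medskip
\noindent{\bf Assumption (H):} $\tau_k\equiv\tau>0$, $0\le\alpha_k\le\alpha<1$ for all $k$, and $q(\alpha)\ge0$.
\medskip

Let $\bar t:=1/(1-\alpha)$. Under (H), any choice $t_k\in[1,\bar t\,]$ gives $t_j\in[1,\bar t\,]$ for all $j\le k$, and so
\begin{equation}\label{eq:rho}
 \rho_j=\eta-(t_j-1)(2t_j-1)\ge\eta-(\bar t-1)(2\bar t-1)=\frac{q(\alpha)}{(1-\alpha)^2}\ge0.
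\end{equation}
Unless stated otherwise, we take $t_k:=\bar t$ under (H). If $\alpha_k\equiv\alpha$, then $t_j\equiv\bar t$. This proves the following.

\begin{corollary}\label{cor:H}
Under {\rm(H)}, the conclusions of Theorem \ref{th:main} hold for every $k$, with $\Theta_k\ge\tau\Lambda_k$. If moreover $\alpha_k\equiv\alpha$ and $T^{-1}(0)\neq\emptyset$, then \eqref{eq:avg} are the standard averages, and
\begin{equation}\label{eq:const}
 \norm{v[\lambda]}\le\frac{2(1-\alpha)d_0}{\tau\Lambda_k},\qquad
 \varepsilon[\lambda]\le\frac{2(1-\alpha)d_0^2}{\sqrt{1-\sigma^2}\,\tau\Lambda_k}.
\end{equation}
\end{corollary}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] The bounds \eqref{eq:const} imply \eqref{eq:AM}. For $\sigma=0$, $\tau=1$ and $\alpha=0.3$, the two constants in \eqref{eq:AM} are about $10.7$ and $144$, while both constants in \eqref{eq:const} are $1.4$. As $\alpha\to1$, the constants in \eqref{eq:AM} grow at least like $(1-\alpha)^{-3}$ and $(1-\alpha)^{-5}$. With $q(\alpha)=0$, ours grow like $(1-\alpha)^{-1}$.
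\item[(ii)] The averages \eqref{eq:avg} can be updated online, even when $\alpha_k$ is chosen adaptively. Given any sequence $x_j$, let $S_0=S_{-1}=0$ and
\[
 S_j:=S_{j-1}+\alpha_{j-1}(S_{j-1}-S_{j-2})+\tau_j\lambda_jx_j.
\]
The proof of Lemma \ref{lm:y} shows that $\sum_{j\le k}\theta_jx_j=S_{k-1}+t_k(S_k-S_{k-1})$. It suffices to take $x_j=(1,\tz_j,v_j,\varepsilon_j+\inner{\tz_j}{v_j})$.
\item[(iii)] Theorem \ref{th:main} goes beyond (H). For Nesterov-type parameters $\alpha_j=(j-1)/(j+a)$, $j\geq1$, with $a>0$, one may take $t_j=(j+a-1)/a$ and $\tau_j=1/[(1+\sigma)t_j^2]$. If $\lambda_j$ is of order $j^2$, as in \cite{AP}, then \eqref{eq:main} is $\mathcal O(1/k^2)$.
\end{itemize}

The next result extends the theorem of Lions \cite{Lions} to Algorithm 1.

\begin{theorem}[weak ergodic convergence of Algorithm 1]\label{th:weak}
Assume {\rm(H)} and $\Lambda_k\to\infty$. If \eqref{eq:mip} has a solution, then $\{\tz_k^a\}$ converges weakly to a solution. Otherwise $\norm{\tz_k^a}\to\infty$.
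\end{theorem}
\begin{proof}
By \eqref{eq:gap} and maximality, every weak sequential cluster point of $\{\tz_k^a\}$ is a solution. This proves the last claim. If a solution exists, then $\{\tz_k^a\}$ is bounded, by the proof of Theorem \ref{th:main}. Let $z',z''$ be weak cluster points and let $h:=z'-z''$.

The numbers $t_j:=1+\sum_{i\ge j}\alpha_j\cdots\alpha_i$ lie in $[1,\bar t\,]$ and satisfy \eqref{eq:t} for all $j$. Define $y_j$ and $E_j$ using these numbers. By \eqref{eq:lyap}, both $E_j(z')$ and $E_j(z'')$ converge, and $D_j\to0$. Subtracting the two sequences shows that $\inner{y_j}{h}$ has a limit $\xi$. Lemma \ref{lm:y} then gives $\inner{\lambda_jv_j}{h}\to0$ and
\[
 |\inner{z_j}{h}-\xi|\le\alpha|\inner{z_{j-1}}{h}-\xi|+|\inner{y_j}{h}-\xi|.
\]
Thus $\inner{z_j}{h}\to\xi$ and $\inner{w_j}{h}\to\xi$. By Proposition \ref{pr:step}(b), also $\inner{\tz_j}{h}\to\xi$. The weight of a fixed $\tz_j$ in $\tz_k^a$ is at most $\bar t\lambda_j/\Lambda_k$, which tends to $0$. Hence $\inner{\tz_k^a}{h}\to\xi$, so $\inner{z'}{h}=\inner{z''}{h}$ and $h=0$.
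\end{proof}

\section{On the weights that yield the $\mathcal O(1/k)$ rate}\label{sec:weights}

From now on, $C$ denotes positive constants that depend only on $(\alpha,\sigma,\tau)$.

Most of our lower bounds use planar rotations, the usual test operators for proximal methods. Identify $\R^2$ with $\CC$ and let $Tz:=\kappa z$, where $\kappa\ne0$ and $\re\kappa\ge0$. A \emph{planar run} is a run of Algorithm 1 for this operator with $|z_0|=1$ and exact proximal steps:
\[
 \tz_j=\frac{w_{j-1}}{1+\lambda_j\kappa},\qquad v_j=\kappa\tz_j,\qquad\varepsilon_j=0.
\]
It has $d_0=1$ and satisfies \eqref{eq:hpe} for every $\sigma$. Lemma \ref{lm:track} shows that it stays close to $e^{-\kappa\Theta_j}z_0$ when $|\kappa|\norm\theta_2$ is small.

For $a\in\R^k$, define the norm
\begin{equation}\label{eq:N}
 N(a):=\min_{b\in\R^k}\Bigg\{\sum_{j=0}^k|b_{j+1}-b_j|+\norm{a-b}_2\Bigg\},\qquad\text{where }b_0=b_{k+1}:=0.
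\end{equation}
This norm measures the cost of replacing the weights $\theta$ by $c\theta:=(c_j\theta_j)_{j\le k}$. Fix $(\alpha,\sigma,\tau)$, $k$ and the extrapolation parameters, and let
\[
 R_k(c):=\sup\frac{k\ul\,\norm{v[c\theta]}}{d_0},\qquad\ul:=\min_{j\le k}\lambda_j.
\]
The supremum is over all solvable problems \eqref{eq:mip}, all $z_0\notin T^{-1}(0)$ and all outputs of Step 2, stepsizes included. Thus $R_k(c)$ is the best constant in a residual bound of the form \eqref{eq:AM}.

\begin{theorem}[worst-case behavior of reweighted averages]\label{th:weights}
Assume {\rm(H)} with $q(\alpha)>0$. Let $0<\gamma\le1$ and $c\in[\gamma,1]^k$. Then:
\begin{itemize}
\item[\rm(a)] $\varepsilon[c\theta]\le C\gamma^{-2}d_0^2/\Lambda_k$ for every run on a solvable problem;
\item[\rm(b)] $C^{-1}N(c)\le R_k(c)\le C\gamma^{-1}N(c)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $z^*$ be the solution nearest to $z_0$. Summing \eqref{eq:lyap} at $z^*$, and using Proposition \ref{pr:step}(b) and \eqref{eq:rho}, we find
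\begin{equation}\label{eq:slack}
 \sum_{j=1}^k\theta_j\varepsilon_j\le\frac{\sigma d_0^2}{2(1-\sigma)},\qquad\norm{\Delta y}_2^2\le\frac{(1-\alpha)d_0^2}{q(\alpha)}.
\end{equation}

(a) Let $A_{ij}:=\inner{\tz_i-\tz_j}{v_i-v_j}+2(\varepsilon_i+\varepsilon_j)$. Applying \eqref{eq:transp} to two points with equal weights shows that $A_{ij}\ge0$. For every probability vector $p$,
\[
 \varepsilon[p]+\sum_jp_j\varepsilon_j=\frac12\sum_{i,j}p_ip_jA_{ij}.
\]
After normalization, each entry of $c\theta$ is at most $\gamma^{-1}\theta_j/\Theta_k$. Hence
\[
 \varepsilon[c\theta]\le\gamma^{-2}\Big(\varepsilon_k^a+\Theta_k^{-1}\sum_j\theta_j\varepsilon_j\Big),
\]
and (a) follows from \eqref{eq:main} and \eqref{eq:slack}.

(b) \emph{Upper bound.} We have $\sum_jc_j\theta_jv_j=-\sum_jc_j\Delta y_j$. Apply Lemma \ref{lm:N}(a) to $y_j-z^*$. By \eqref{eq:ball} and \eqref{eq:slack}, this sum has norm at most $CN(c)d_0$. Moreover, $\sum_jc_j\theta_j\ge\gamma\tau k\ul$.

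\emph{Lower bound.} By Lemma \ref{lm:N}(b), there are real numbers $x_0,\dots,x_k$ with
\[
 \norm x_\infty\le1,\qquad\norm{\Delta x}_2\le1,\qquad\sum_jc_j\Delta x_j=N(c).
\]
The path $x$ may reverse direction at every step, whereas a planar run turns in one direction only. We therefore represent a multiple of $x$ as a mean of rotating paths. Consider the Bessel function
\[
 J(\xi):=\frac1{2\pi}\int_0^{2\pi}\sin(\psi+\xi\cos\psi)\,d\psi=\frac1{2\pi}\int_0^{2\pi}\cos\psi\,\sin(\xi\cos\psi)\,d\psi.
\]
We have $J(0)=0$ and $J'(\xi)\ge\frac12\cos\frac12>\frac13$ for $|\xi|\le\frac12$. Let $0<h\le1/23$. Then there are $\xi_j\in[-3h,3h]$ with $J(\xi_j)=hx_j$, and they satisfy $|\Delta\xi_j|\le3h|\Delta x_j|$. For $\psi\in[0,2\pi]$, define
\[
 s_0:=0,\qquad s_j:=s_{j-1}+4|\Delta\xi_j|+\frac h{\sqrt k},\qquad\varphi_j:=\psi+s_j+\xi_j\cos(\psi+s_j).
\]
The mean of $\sin\varphi_j$ over $\psi$ is $hx_j$. So we can fix $\psi$ such that
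\begin{equation}\label{eq:phase}
 \sum_{j=1}^kc_j(\sin\varphi_j-\sin\varphi_{j-1})\ge hN(c).
\end{equation}
Moreover, $|\Delta\varphi_j-\Delta s_j|\le|\Delta\xi_j|+\frac12\Delta s_j\le\frac34\Delta s_j$, and $\norm{\Delta s}_2\le13h$. Hence
\begin{equation}\label{eq:angles}
 \Delta\varphi_j\ge\frac h{4\sqrt k},\qquad\norm{\Delta\varphi}_2\le23h\le1.
\end{equation}

Take the planar run with $\kappa=i$, $z_0=e^{-i\varphi_0}$ and $\lambda_j:=\Delta\varphi_j/(\tau t_j)$, so that $\theta_j=\Delta\varphi_j$. Lemma \ref{lm:track} gives $y_j=e^{-i\varphi_j}+r_j$, where $\norm r_\infty$ and $\norm{\Delta r}_2$ are at most $Ch^2$. By \eqref{eq:phase} and Lemma \ref{lm:N}(a),
\[
 \Big|\sum_jc_j\theta_jv_j\Big|=\Big|\sum_jc_j\Delta y_j\Big|\ge(h-Ch^2)N(c)\ge\frac h2N(c)
\]
for a small $h$ depending only on $(\alpha,\sigma,\tau)$. Finally, \eqref{eq:angles} gives
\[
 \sum_jc_j\theta_j\le23h\sqrt k\le92k\min_j\theta_j\le92\tau\bar t\,k\ul.
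\]
Thus $R_k(c)\ge hN(c)/(184\tau\bar t\,)$.
\end{proof}

We can now say exactly when the hypothesis $\alpha_k\equiv\alpha$ of \cite[Theorem 2.8]{AM} can be dropped without changing the weights.

\begin{corollary}[characterization for the standard averages]\label{cor:standard}
Fix a sequence $\{\alpha_k\}$ satisfying {\rm(H)} with $q(\alpha)>0$. Then $\varepsilon[\lambda]\le Cd_0^2/\Lambda_k$ on every solvable problem, and
\begin{equation}\label{eq:standard}
 C^{-1}\big(1+N(\alpha_1,\dots,\alpha_k)\big)\le\sup\frac{k\ul\,\norm{v[\lambda]}}{d_0}\le C\big(1+N(\alpha_1,\dots,\alpha_k)\big).
\end{equation}
Consequently, $\norm{v[\lambda]}\le Kd_0/(\ul k)$ holds with a constant $K$ independent of $k$, of the problem and of the run if and only if
\begin{equation}\label{eq:bv}
 \alpha_j=b_j+e_j\quad\text{for some sequences with}\quad\sum_{j=1}^\infty|b_{j+1}-b_j|<\infty,\quad\sum_{j=1}^\infty e_j^2<\infty.
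\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:weights} with $c_j:=1/t_j\in[1-\alpha,1]$, for which $c\theta=\tau\lambda$. We must compare $N(c)$ with $1+N(a)$, where $a:=(\alpha_1,\dots,\alpha_k)$. By \eqref{eq:t},
\[
 1-c_j-\alpha_j=\frac{\alpha_j(t_{j+1}-t_j)}{t_j}\qquad(j<k),
\]
and $|1-c_k-\alpha_k|\le1$. So Lemma \ref{lm:N}(c) gives
\begin{equation}\label{eq:compare}
 |N(c)-N(a)|\le N(c+a)\le3+\norm{\Delta t}_2.
\end{equation}
The same lemma gives $\norm{\Delta t}_2\le\bar t^{\,2}\norm{\Delta c}_2\le2\bar t^{\,2}N(c)$ and $N(c)\ge1-\alpha$. Hence $1+N(a)\le CN(c)$.

For the reverse inequality, note that $|t_k-t_{k-1}|\le\bar t$ and
\[
 t_{j+1}-t_j=\alpha_{j+1}(t_{j+2}-t_{j+1})+(\alpha_{j+1}-\alpha_j)t_{j+1}\qquad(j\le k-2).
\]
Thus $(1-\alpha)\norm{\Delta t}_2\le\bar t\,(1+2N(a))$, and \eqref{eq:compare} yields $N(c)\le C(1+N(a))$. This proves \eqref{eq:standard}.

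If \eqref{eq:bv} holds, truncating $b$ shows that $N(\alpha_1,\dots,\alpha_k)$ is bounded in $k$. Conversely, if it is bounded, the minimizers in \eqref{eq:N} are uniformly bounded. A subsequence of them converges coordinatewise to some $b$, and \eqref{eq:bv} follows from Fatou's lemma.
\end{proof}

Since $N(\alpha_1,\dots,\alpha_k)\le\sqrt k$, the standard averages always have residual $\mathcal O(1/\sqrt k)$ when $q(\alpha)>0$. We next show that this order is attained even when the stepsizes are constant.

\begin{proposition}\label{pr:fail}
Let $0<\alpha<1$ and $q(\alpha)\ge0$. There are planar runs with $\alpha_j\in[0,\alpha]$ and the following properties.
\begin{itemize}
\item[\rm(a)] For each large $k$, there is one with $\lambda_j\equiv1$ and $|v[\lambda]|\ge1/(C\sqrt k)$.
\item[\rm(b)] For any stepsizes with $\sum_j\lambda_j=\infty$ and $\sum_j\lambda_j^2<\infty$, there is one whose standard averages $\tz[\lambda]$ eventually stay a fixed positive distance away from the unique solution.
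\end{itemize}
\end{proposition}
\begin{proof}
Let $z_0=1$ and $\kappa=i\omega$, where $\omega:=h/\sqrt k$ in case (a) and $\omega:=h/(\sum_{j\ge1}\lambda_j^2)^{1/2}$ in case (b). With $b:=\alpha/(2+2\alpha)$, define recursively
\[
 \frac1{t_j}:=1-b+b\cos(\omega\Theta_{j-1}),\qquad\Theta_j:=\Theta_{j-1}+t_j\tau\lambda_j.
\]
Then $t_j\in[1,1+\alpha]\subset[1,\bar t\,]$, and \eqref{eq:t} holds with $\alpha_j:=(t_j-1)/t_{j+1}\in[0,\alpha]$. Choose $h$, depending only on $(\alpha,\sigma,\tau)$, so small that $\omega\norm\theta_2\le\tau\bar th\le1$ and Lemma \ref{lm:track} gives $\re\tz_j\ge\cos(\omega\Theta_{j-1})-b/4$.

The function $f(x):=(1-b)\cos x+b\cos^2x$ is $1$-Lipschitz, so
\[
 \tau\sum_{j=1}^k\lambda_j\cos(\omega\Theta_{j-1})=\sum_{j=1}^k\theta_jf(\omega\Theta_{j-1})
 \ge\int_0^{\Theta_k}f(\omega s)\,ds-\frac\omega2\norm\theta_2^2\ge\frac b2\Theta_k-\frac2\omega.
\]
Since $\Theta_k\ge\tau\Lambda_k$, we get $\re\tz[\lambda]\ge b/4-2/(\tau\omega\Lambda_k)$. This proves (b). It also proves (a), because $|v[\lambda]|=\omega|\tz[\lambda]|$.
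\end{proof}

\noindent{\bf Remark.} On these same runs, the corrected averages have residual at most $2/(\tau k)$ in case (a) and converge to the solution in case (b).

\section{Optimality of the constants and of the parameter region}\label{sec:opt}

We will use the following identity. If $v_j=\kappa\tz_j\in\CC$ and $\varepsilon_j=0$, with $\re\kappa>0$, then every probability vector $p$ satisfies
\begin{equation}\label{eq:spiral}
 \frac{|v[p]|^2}{|\kappa|^2}+\frac{\varepsilon[p]}{\re\kappa}=\sum_jp_j|\tz_j|^2.
\end{equation}
Indeed, $v[p]=\kappa\tz[p]$ and $\varepsilon[p]=\re\kappa\,\big(\sum_jp_j|\tz_j|^2-|\tz[p]|^2\big)$.

In the next theorem, the weights $p$ may be chosen with full knowledge of the operator.

\begin{theorem}[no choice of weights improves Theorem \ref{th:main}]\label{th:exact}
Assume {\rm(H)}, and let $k$, the extrapolation parameters and the stepsizes be prescribed.
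\begin{itemize}
\item[\rm(a)] For each $\gamma\in\,]0,1[$ there is $\nu=\nu(\gamma,\alpha,\sigma,\tau)>0$ with the following property. If $\max_{j\le k}\lambda_j\le\nu\Lambda_k$, then there are a skew-symmetric linear operator $T$ on a Euclidean space, a run with exact proximal steps and $d_0>0$, and a point $z\ne z_0$ such that, for all weights $p$,
\[
 \norm{v[p]}\ge\gamma\,\frac{2d_0}{\Theta_k},\qquad\inner{\tz[p]-z}{Tz}\ge\gamma\,\frac{\norm{z_0-z}^2}{2\Theta_k}.
\]
\item[\rm(b)] There is a planar run such that, for all weights $p$,
\[
 \norm{v[p]}\ge\frac{d_0}{C\norm\theta_2}\qquad\text{or}\qquad\varepsilon[p]\ge\frac{d_0^2}{C\,\Theta_k}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Choose $h>0$ such that $(1-2h)/P\ge\gamma$, where $P:=1+2h$. Let $\omega_m:=(2m-1)\pi/P$ and $\zeta_m:=2/(\sqrt P\,\omega_m)$. The series
\[
 \sum_{m\ge1}\omega_m\zeta_m^2\sin(\omega_ms)=\sum_{m\ge1}\frac{4\sin(\omega_ms)}{(2m-1)\pi}
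\]
is the Fourier series of a square wave, and it converges to $1$ uniformly on $[h,1+h]$. Fix $n$ such that its $n$-th partial sum is at least $1-h$ on this interval. On $\CC^n$, with the real inner product, let
\[
 T:=\operatorname{diag}(i\omega_m/\Theta_k)_{m\le n},\qquad z_0:=(\zeta_m)_{m\le n},\qquad u:=(\zeta_me^{i\omega_mh})_{m\le n}.
\]
The only zero of $T$ is $0$. Since $\sum_{m\ge1}(2m-1)^{-2}=\pi^2/8$, we have $\norm u^2=d_0^2\le P/2$.

The $m$-th coordinate of the run is $\zeta_m$ times a planar run, and $\norm\theta_2/\Theta_k\le\sqrt{\bar t\nu}$. By Lemma \ref{lm:track}, if $\nu$ is small enough, then for all $j\le k$
\[
 \Theta_k\inner u{v_j}\ge\sum_{m=1}^n\omega_m\zeta_m^2\sin\Big(\omega_m\Big(h+\frac{\Theta_{j-1}}{\Theta_k}\Big)\Big)-h\ge1-2h.
\]
Hence $\inner u{v[p]}\ge\gamma P/\Theta_k\ge2\gamma d_0^2/\Theta_k$, which gives the first inequality. For $z:=-u$, skew-symmetry gives $\inner{\tz[p]-z}{Tz}=\inner u{v[p]}$. Since $0<\norm{z_0-z}\le2d_0$, the second inequality follows.

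(b) Let $\kappa:=h/\Theta_k+ih/\norm\theta_2$, so that $|\kappa|\norm\theta_2\le2h$. For a small $h$ depending only on $(\alpha,\sigma,\tau)$, Lemma \ref{lm:track} gives $|\tz_j|\ge e^{-h}-Ch\ge1/\sqrt2$. One of the two terms on the left of \eqref{eq:spiral} is then at least $1/4$.
\end{proof}

\noindent{\bf Remark.} Suppose the stepsizes are constant. By (a) and Theorem \ref{th:main}, the worst-case residual of the best average is $(2+o(1))d_0/\Theta_k$ for \emph{every} extrapolation sequence in $[0,\alpha]$. By (b), the order $1/k$ for $\varepsilon$ cannot be improved by any average whose residual is of smaller order than $1/\sqrt k$.

\begin{theorem}[the condition $q(\alpha)\ge0$ is necessary]\label{th:range}
Let $\alpha_k\equiv\alpha\in[0,1[$, $\tau_k\equiv\tau>0$ and $\lambda_k\equiv1$, and suppose that $q(\alpha)<0$. Then one and the same infinite sequence is a run of Algorithm 1 for two maximal, strongly monotone operators $T_0,T_1$ on $\R^2$ with different zeros. No sequence $(x_k,u_k,e_k)$ with $u_k\to0$ and $e_k\to0$ satisfies $u_k\in T^{e_k}(x_k)$ for both operators.
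\end{theorem}
\begin{proof}
Let $T_0z:=\kappa z$, where $\kappa:=s/\tau$ and $s:=\omega^3+i\omega$ with $\omega>0$ small. Take $z_0=1$ and
\[
 \tz_k:=\frac{w_{k-1}}{1+\kappa/(1+\sigma)},\qquad v_k:=\kappa\tz_k,\qquad\varepsilon_k:=0.
\]
Then $v_k+\tz_k-w_{k-1}=\sigma(w_{k-1}-\tz_k)$, so \eqref{eq:hpe} holds. With $h:=(1+\eta)/2$, we have $w_{k-1}=(1+hs)\tz_k$ and $z_k=(1+(h-1)s)\tz_k$. Thus
\[
 \frac{1+hs}{1+(h-1)s}\,z_k=(1+\alpha)z_{k-1}-\alpha z_{k-2}.
\]
At $s=0$ the characteristic roots are $1$ and $\alpha$. They are simple, so they extend to analytic functions $r_1=e^{-x}$ and $r_2$ of $s$, with $x=0$ at $s=0$. Expanding the characteristic equation gives
\[
 s+\frac{1-\eta}2s^2+\mathcal O(s^3)=(1-\alpha)x+\frac{1-3\alpha}2x^2+\mathcal O(x^3).
\]
It follows that
\[
 x=\frac s{1-\alpha}-\frac{q(\alpha)s^2}{2(1-\alpha)^3}+\mathcal O(s^3),\qquad
 \re x=\frac{q(\alpha)\omega^2}{2(1-\alpha)^3}+\mathcal O(\omega^3).
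\]
So $|r_1|>1>|r_2|$ for small $\omega$. Since $z_{-1}=z_0=1$, we have $z_k=Ar_1^{k+1}+(1-A)r_2^{k+1}$ for $k\geq 0$, where $A=(1-r_2)/(r_1-r_2)\to1$ as $\omega\to0$. We can therefore fix $\omega$ such that $|\tz_k|\ge1/2$ for all $k$.

Let $\mu:=\re\kappa>0$. For a sufficiently small real $a>0$ and all $k$,
\[
 \inner{\tz_k-a}{v_k}\ge(\mu-2a|\kappa|)|\tz_k|^2\ge\frac\mu2(1+2a)^2|\tz_k|^2\ge\frac\mu2|\tz_k-a|^2.
\]
Hence $\{(\tz_k,v_k)\}_{k\ge1}\cup\{(a,0)\}$ is the graph of a $(\mu/2)$-strongly monotone operator. Subtract $(\mu/2)I$, take a maximal monotone extension, and add $(\mu/2)I$ back. This gives $T_1$. Its zero is $a$, while the zero of $T_0$ is $0$.

Finally, let $T$ be either operator, and let $u_k\in T^{e_k}(x_k)$ with $u_k\to0$ and $e_k\to0$. By Minty's theorem, there is $(x_k',u_k')\in G(T)$ with $x_k'+u_k'=x_k+u_k$. The definition of $T^{e_k}$ gives $|x_k-x_k'|^2=|u_k-u_k'|^2\le e_k$. Thus $u_k'\to0$, and by strong monotonicity $x_k'$ and $x_k$ tend to the zero of $T$. This cannot happen for both operators.
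\end{proof}

Our last lower bound compares Algorithm 1 with other ways of choosing $w_j$. It adapts the usual chain construction to relative errors and variable stepsizes. For exact resolvents with constant stepsize, see Park and Ryu \cite{PR}.

\begin{proposition}\label{pr:span}
Fix $\sigma$ and $\lambda_1,\dots,\lambda_k$. There are a maximal monotone operator on $\R^k$, a point $z_0$ with $0<d_0<\infty$, and a rule for producing triples that satisfy \eqref{eq:hpe}, with the following property. If
$w_{j-1}\in z_0+\operatorname{span}\{\tz_i-z_0,\,v_i:i<j\}$ for all $j\le k$, then $\norm{v[p]}\ge(1+\sigma)d_0/\Lambda_k$ for all weights $p$.
\end{proposition}
\begin{proof}
Let $\mu_j:=\lambda_j/(1+\sigma)$, $b_j:=\sqrt{\mu_j}$ and $S_{ij}:=\operatorname{sign}(i-j)b_ib_j$. Let $T$ be the inverse of the maximal monotone map $v\mapsto Sv-b$, and let $z_0:=0$. Then $T^{-1}(0)=\{-b\}$ and $d_0=\norm b$. Take
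\[
 \tz_j:=(\mu_jT+I)^{-1}w_{j-1},\qquad v_j:=(w_{j-1}-\tz_j)/\mu_j,\qquad\varepsilon_j:=0.
\]
Then \eqref{eq:hpe} holds with equality, and $v_j$ is the unique solution of $(S+\mu_jI)v-b=w_{j-1}$.

Let $V_j$ be the span of the first $j$ coordinate vectors. If $v\in V_j$ and $i\ge j$, the $i$-th coordinate of $(S+\mu_jI)v-b$ is $b_i(\inner bv-1)$. So this injective affine map sends $\{v\in V_j:\inner bv=1\}$ into $V_{j-1}$, and it is onto because the dimensions agree. By induction, $w_{j-1}\in V_{j-1}$, $\tz_j,v_j\in V_j$ and $\inner b{v_j}=1$. Hence $\norm{v[p]}\ge1/\norm b=(1+\sigma)d_0/\Lambda_k$.
\end{proof}

\noindent{\bf Remark.} When $q(\alpha)=0$, the residual bound in \eqref{eq:const} equals
\[
 \Big(1+\frac{2\alpha^2}{1-\alpha}\Big)\frac{(1+\sigma)d_0}{\Lambda_k}.
\]
For $\alpha=0$ it matches Proposition \ref{pr:span} exactly, for every $k$. For $\alpha=1/3$ it is larger by the factor $4/3$. Thus inertia improves the worst-case residual for fixed $\tau$, but it does not beat maximal over-relaxation.

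\section{Inertial forward-backward and Tseng-type methods}\label{sec:split}

Let $T=F+B$ be maximal monotone with $T^{-1}(0)\ne\emptyset$, where $B$ is maximal monotone and $F$ is point-to-point. Let $0<\sigma<1$ and $L>0$. There are two classical ways to implement Step 2.

\begin{itemize}
\item \emph{Tseng's step} \cite{Tseng}. Suppose $F$ is monotone and $L$-Lipschitz on a closed convex set $\Omega$ containing the domain of $B$. For $\lambda_k\le\sigma/L$, let $w'$ be the projection of $w_{k-1}$ onto $\Omega$, and set $\varepsilon_k:=0$ and
\[
 \tz_k:=(\lambda_kB+I)^{-1}(w_{k-1}-\lambda_kF(w')),\qquad v_k:=\frac{w_{k-1}-\tz_k}{\lambda_k}+F(\tz_k)-F(w').
\]
\item \emph{The forward-backward step.} Suppose $F$ is $(1/L)$-cocoercive on $\HH$. For $\lambda_k\le2\sigma^2/L$, set
\[
 \tz_k:=(\lambda_kB+I)^{-1}(w_{k-1}-\lambda_kF(w_{k-1})),\quad v_k:=\frac{w_{k-1}-\tz_k}{\lambda_k},\quad\varepsilon_k:=\frac L4\norm{\tz_k-w_{k-1}}^2.
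\]
\end{itemize}
Both triples satisfy \eqref{eq:hpe}, whatever the point $w_{k-1}$; see \cite[Propositions 3.1 and 3.3]{AM}. With constant relaxation, the resulting methods are Algorithms 3 and 4 of \cite{AM}.

\begin{theorem}[ergodic convergence and complexity of the splitting methods]
Theorem \ref{th:main}, Corollary \ref{cor:H} and Theorem \ref{th:weak} apply to both methods. In particular, let $\tau_k\equiv1/(1+\sigma)$ and let $\alpha_k\in[0,1/3]$ be arbitrary. Take $\lambda_k\equiv\chi/L$, where $\chi=\sigma$ for Tseng's step and $\chi=2\sigma^2$ for the forward-backward step. Then $\{\tz_k^a\}$ converges weakly to a zero of $F+B$, and
\[
 v_k^a\in(F+B)^{\varepsilon_k^a}(\tz_k^a),\qquad\norm{v_k^a}\le\frac{2(1+\sigma)Ld_0}{\chi k},\qquad
 \varepsilon_k^a\le\frac{2(1+\sigma)Ld_0^2}{\chi\sqrt{1-\sigma^2}\,k}.
\]
\end{theorem}
\begin{proof}
Both methods are instances of Algorithm 1. For the stated parameters, $\eta=1$ and $q(1/3)=0$. So (H) holds, and $\Theta_k\ge\chi k/((1+\sigma)L)$.
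\end{proof}

\section{Concluding remarks}\label{sec:cr}

With constant relaxation, the inertial HPE method has an $\mathcal O(1/k)$ ergodic guarantee for all extrapolation sequences in $[0,\alpha]$ if and only if $q(\alpha)\ge0$. In that case, the corrected averages attain the asymptotically best residual and gap bounds for each such sequence. For $\varepsilon$, we have proved optimality of the order but not of the constant. Our results concern averages, and we make no new claim about convergence of the iterates $z_k$ or about their pointwise rate.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lm:N}
Let $a\in\R^k$, and let $N$ be as in \eqref{eq:N}.
\begin{itemize}
\item[\rm(a)] For any $x_0,\dots,x_k\in\HH$, we have $\norm{\sum_{j=1}^ka_j\Delta x_j}\le N(a)\max\{\norm x_\infty,\norm{\Delta x}_2\}$.
\item[\rm(b)] There are real $x_0,\dots,x_k$ with $\norm x_\infty\le1$, $\norm{\Delta x}_2\le1$ and $\sum_{j=1}^ka_j\Delta x_j=N(a)$.
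\item[\rm(c)] $\norm a_\infty\le N(a)\le\norm a_2$, $\norm{\Delta a}_2\le2N(a)$ and $N(1,\dots,1)\le2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Delta^*$ be the adjoint of $\Delta:\R^{k+1}\to\R^k$. The objective in \eqref{eq:N} is $\norm{\Delta^*b}_1+\norm{a-b}_2$. Let $b$ be a minimizer. Item (a) follows from
\[
 \sum_{j=1}^ka_j\Delta x_j=\sum_{j=0}^k(b_j-b_{j+1})x_j+\sum_{j=1}^k(a_j-b_j)\Delta x_j.
\]
By optimality of $b$, there is $x\in\partial\norm\cdot_1(\Delta^*b)$ with $\Delta x\in\partial\norm\cdot_2(a-b)$. This $x$ satisfies (b). The upper bounds on $N$ in (c) follow by taking $b=0$ and $b=(1,\dots,1)$ in \eqref{eq:N}. The other two inequalities follow by writing $a=b+(a-b)$, since both $\norm b_\infty$ and $\norm{\Delta b}_2$ are at most $\norm{\Delta^*b}_1$.
\end{proof}

\begin{lemma}\label{lm:track}
Assume {\rm(H)}, and allow any $t_k\in[1,\bar t\,]$. Consider a planar run with $\delta:=|\kappa|\norm\theta_2\le1$, and let $r_j:=y_j-e^{-\kappa\Theta_j}z_0$ for $0\le j\le k$. Then
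\[
 \norm r_\infty\le C\delta^2,\qquad\norm{\Delta r}_2\le C\delta^2,\qquad
 \max_{1\le j\le k}|\tz_j-e^{-\kappa\Theta_{j-1}}z_0|\le C\delta.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:ball}, $|y_j|\le1$ and $|\tz_j|\le|w_{j-1}|\le1$, so $|v_j|\le|\kappa|$. Let $u_j:=|y_j-z_j|$. Lemma \ref{lm:y} gives
\[
 y_j-z_j=(1-1/t_j)(y_{j-1}-z_{j-1}-\theta_jv_j).
\]
Hence $u_j\le\alpha(u_{j-1}+|\kappa|\theta_j)$. Since $u_0=0$, we get $\norm u_2\le\alpha\delta/(1-\alpha)$. Next,
\[
 |\tz_j-y_{j-1}|\le\lambda_j|v_j|+|w_{j-1}-y_{j-1}|\le|\kappa|\theta_j/\tau+u_{j-1},
\]
and therefore
\begin{equation}\label{eq:lag}
 \Big(\sum_{j=1}^k|\tz_j-y_{j-1}|^2\Big)^{1/2}\le C\delta.
\end{equation}
From $y_j=y_{j-1}-\kappa\theta_j\tz_j$ we obtain $r_j=e^{-\kappa\theta_j}r_{j-1}+f_j$, where $r_0=0$ and
\[
 f_j:=(1-\kappa\theta_j-e^{-\kappa\theta_j})y_{j-1}-\kappa\theta_j(\tz_j-y_{j-1}).
\]
For $\re x\ge0$ we have $|e^{-x}|\le1$, $|e^{-x}-1|\le|x|$ and $|e^{-x}-1+x|\le|x|^2/2$. By \eqref{eq:lag} and the Cauchy--Schwarz inequality, $\sum_j|f_j|\le C\delta^2$, and so $\norm r_\infty\le C\delta^2$. Since $|\Delta r_j|\le|\kappa|\theta_j|r_{j-1}|+|f_j|$, also $\norm{\Delta r}_2\le C\delta^2$. The last estimate follows from \eqref{eq:lag} and the bound on $\norm r_\infty$.
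\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. \emph{Set-Valued Anal.} 9 (2001), 3--11.

\bibitem{AG} M. M. Alves and M. Geremia. A relative-error inexact ADMM splitting algorithm for convex optimization with inertial effects. arXiv:2409.10311.

\bibitem{AM} M. M. Alves and R. T. Marcavillaca. On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138.

\bibitem{AC} H. Attouch and A. Cabot. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. \emph{Math. Program.} 184 (2020), 243--287.

\bibitem{AP} H. Attouch and J. Peypouquet. Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators. \emph{Math. Program.} 174 (2019), 391--432.

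\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.

\bibitem{BSV} R. I. Bo\c t, M. Sedlmayer and P. T. Vuong. A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. arXiv:2003.07886.

\bibitem{BSS} R. S. Burachik, C. A. Sagastiz\'abal and B. F. Svaiter. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999, 25--43.

\bibitem{CP} A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. \emph{Math. Program.} 159 (2016), 253--287.

\bibitem{GKG} Y. Gao, C. Kroer and D. Goldfarb. Increasing iterate averaging for solving saddle-point problems. arXiv:1903.10646.

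\bibitem{GY} G. Gu and J. Yang. On the optimal ergodic sublinear convergence rate of the relaxed proximal point algorithm for variational inequalities. arXiv:1905.06030.

\bibitem{JY} R. Jiang and T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212.

\bibitem{Kim} D. Kim. Accelerated proximal point method for maximally monotone operators. \emph{Math. Program.} 190 (2021), 57--87.

\bibitem{Lions} P.-L. Lions. Une m\'ethode it\'erative de r\'esolution d'une in\'equation variationnelle. \emph{Israel J. Math.} 31 (1978), 204--208.

\bibitem{MFP} J. J. Maul\'en, I. Fierro and J. Peypouquet. Inertial Krasnoselskii--Mann iterations. arXiv:2210.03791.

\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM J. Optim.} 20 (2010), 2755--2787.

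\bibitem{PR} J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{Proceedings of the 39th International Conference on Machine Learning}, 2022.

\bibitem{QPS} S. Qu, J. Peypouquet and M. Staudigl. Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization. arXiv:2607.09495.

\bibitem{SS} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{Tseng} P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\end{thebibliography}

\end{document}
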